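\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\F}{\mathsf F}
\newcommand{\D}{\mathsf D}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\OO}{\mathcal O}

\begin{document}
\title{Efficiency barriers for iterative processes\\ with a single inversion of the derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study processes for a scalar equation that evaluate $f$ and $f'$ according to a prescribed schedule, invert $f'(x_0)$, and otherwise only add and multiply. They may be nonstationary and may use all past values. The efficiency index is measured by the growth of the local order per evaluation. We prove that no such process has index $2$, even on polynomials. Under Kantorovich-type hypotheses, which bound no derivative beyond the second, we find the best worst-case order for every schedule, and we show that the best index is exactly $(2+\sqrt2)^{1/3}=1.5057\ldots$. It is attained by a stationary process that also works in Banach spaces.
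\end{abstract}

\section{Introduction}

When a function is expensive to evaluate, iterative methods for finding its roots are compared by their efficiency index, that is, by the order gained per evaluation. The index of Newton's method is $\sqrt2$. For smooth functions, interpolation of earlier values raises it to $2$.

Kogan, Sapir, Sapir, Sapir and Sapir \cite{source} analyse a process that has the order of Newton's method and inverts the derivative only at the initial point. In their summary they note that its index for a single equation is $\sqrt2$, and that a nonstationary construction can raise the index to $2$. That construction \cite{KSS07,KSSS19} uses divided differences, so it divides again at every step.

We ask how much can be gained while keeping the single inversion as the only division. Theorem~\ref{smooth} shows that the index $2$ is then out of reach, even for polynomials. Theorem~\ref{exact} gives the exact answer under the hypotheses of \cite{source}, where only the second derivative is bounded: the index can be raised from $\sqrt2$ to
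\[
\lambda=(2+\sqrt2)^{1/3}=1.5057\ldots
\]
and no further. Theorem~\ref{process} supplies a process with this index.

Neither barrier comes from a lack of information. With divisions, function values alone give the index $2$ in the first setting, and the secant method gives $1.618\ldots$ in the second.

\subsection{General Setup}

Let $P$ be a twice Fr\'echet differentiable operator between Banach spaces, and suppose that $U_0=[P'(x_0)]^{-1}$ exists. We use the hypotheses
\begin{equation}\label{hyp}
\norm{U_0}\le B,\qquad \norm{P(x_0)}\le\eta,\qquad
\norm{P''(x)}\le K\ \text{ for }\norm{x-x_0}\le2B\eta,
\end{equation}
with positive $B,\eta,K$, and put $h=B^2\eta K$. The process of \cite{source} for $P(x)=0$ is
\begin{equation}\label{ulm}
x_{n+1}=x_n-U_nP(x_n),\qquad U_{n+1}=[2I-U_nP'(x_{n+1})]U_n .
\end{equation}

For a real scalar equation we write $f$ for $P$. A \emph{schedule} is a word $\sigma=\sigma_1\ldots\sigma_N$ in the letters $\F$ (function) and $\D$ (derivative) that begins with $\F\D$. A \emph{process} with this schedule starts from $z_1=z_2=x_0$ and computes
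\begin{equation}\label{model}
v_n=\begin{cases}f(z_n),&\sigma_n=\F,\\ f'(z_n),&\sigma_n=\D,\end{cases}
\qquad z_{n+1}=\Phi_{n+1}(x_0,U_0,v_1,\ldots,v_n).
\end{equation}
We call the $z_n$ \emph{nodes}, and $z_{N+1}$ is the output. The process is \emph{division-free} if every rule $\Phi_n$ is a real polynomial. No bound is placed on the degrees or the coefficients. Process \eqref{ulm} is division-free, with schedule $\F\D\F\D\ldots$.

We use two notions of local order.
\begin{itemize}
\item The \emph{smooth order} is the supremum of those $p$ for which $z_{N+1}-x^*=O(|x_0-x^*|^p)$ as $x_0\to x^*$, for every real polynomial $f$ and every simple real root $x^*$.
\item The \emph{Kantorovich order} is the supremum of those $p$ for which $z_{N+1}-x^*=O(\eta^p)$ as $\eta\to0$, uniformly over all $f,x_0$ satisfying \eqref{hyp} with $B=K=1$. Here $x^*$ is the root within $2\eta$ of $x_0$.
\end{itemize}
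If the first $N$ evaluations of an infinite process give order $p_N$, its \emph{efficiency index} is $\limsup p_N^{1/N}$.

\subsection{Structure of the Paper}

Section~\ref{prev} reviews earlier work. Section~\ref{main} states the three theorems and outlines the proofs of the two barriers. Section~\ref{num} gives numerical illustrations, and Section~\ref{sum} is a summary. Complete proofs are in the Appendix.

\section{Previous Results}\label{prev}

\subsection{Processes without Inversion}

Process \eqref{ulm}, attributed in \cite{source} to a 1974 paper of Kogan, is also known as Ulm's method \cite{Ulm,Hald}. Its convergence is studied in \cite{Bur,PP,GW,EH}, among other works. The main theorem of \cite{source} gives convergence when $h\le a=0.477\ldots$ and the bound on $P''$ holds in a ball of radius about $2.2B\eta$. For fixed $n$, its error estimate is $O(h^{2^n-1})B\eta$.

We shall use the existence part of the Newton--Kantorovich theorem \cite{KA}. If \eqref{hyp} holds and $h<1/2$, then $P$ has exactly one root $x^*$ in the ball of \eqref{hyp}, and $\norm{x^*-x_0}\le B\eta(1-\sqrt{1-2h})/h$.

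\subsection{Efficiency of Iterative Processes}

Kung and Traub \cite{KT} constructed methods of order $2^{N-1}$ with $N$ evaluations and conjectured that this is optimal. Wo\'zniakowski \cite{Woz} proved it for Hermite data. Colbrook \cite{Col} recently proved it for arbitrary derivative data and arbitrary rules; see also \cite{Cas}. For methods with memory, see Brent, Winograd and Wolfe \cite{BWW}. These bounds rest on functions that give the same data and have different roots, and they allow the index $2$. The nonstationary process of \cite{KSS07,KSSS19} attains it.

Several classical methods improve on $\sqrt2$ without divided differences. Using each derivative for two steps \cite{Sham} gives $3^{1/3}=1.442\ldots$ under \eqref{hyp}. With more smoothness, the method of King and Werner \cite{King,Wer} gives $(1+\sqrt2)^{1/2}$, and Jarratt's method \cite{Jar} gives $4^{1/3}$. We know of no earlier upper bound below $2$ for the index of division-free processes \eqref{model}.

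Two ideas below are borrowed. Lemmas~\ref{wr} and \ref{roots} are Colbrook's Wronskian argument, transferred to a valued field. The process of Theorem~\ref{process} follows King and Werner in using an old derivative to choose the point of the next one.

\section{Main Results}\label{main}

\subsection{The Index 2 Is Unattainable}

\subsubsection{Statement}

\begin{theorem}\label{smooth}
A division-free process with $N\ge2$ evaluations of $f$ and $f'$ has smooth order at most
\[
2^{N-1}\left(\frac{127}{128}\right)^{\lfloor (N-2)/7\rfloor}.
\]
Hence the efficiency index of a division-free process is at most $127^{1/7}<2$.

If $f'$ is evaluated only at nodes where $f$ has already been evaluated, as in \eqref{ulm}, the smooth order is at most $\Lambda^N$, where $\Lambda=1.839\ldots$ is the real root of $\Lambda^3=\Lambda^2+\Lambda+1$.
\end{theorem}

\subsubsection{Sketch of the Proof}

Suppose that the accuracy allowed by the data almost doubles over several consecutive evaluations. Then the simplest perturbation of $f$ that the data cannot detect has one zero at each recent scale of accuracy. This rigid pattern forces two consecutive evaluations of $f$.

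Now add such a perturbation with amplitude $\tau$. Its zero lies close to $x^*$, so the root acquires a term in $\tau^2$ with a small denominator. A polynomial rule cannot reproduce this term, and the doubling fails.

\subsection{The Exact Barrier under Kantorovich's Hypotheses}

\subsubsection{Statement}

Append a letter $\D$ to the schedule, to stand for the output, and split the result into blocks:
\[
\sigma\D=\F\D\,(\F^{m_1}\D)\cdots(\F^{m_k}\D),\qquad m_i\ge0 .
\]
Define
\[
A_0=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
A_m=\begin{pmatrix}2&2m-2\\1&m\end{pmatrix}\ \ (m\ge1),\qquad
\omega(\sigma)=\begin{pmatrix}0&1\end{pmatrix}A_{m_k}\cdots A_{m_1}\binom21 .
\]

For $0<\eta\le1$, let $\mathcal F_\eta$ consist of the functions $f\in C^\infty(\RR)$ with
\[
f(0)=-\eta,\qquad f'(0)=1,\qquad |f'-1|\le\tfrac12,\qquad |f''|\le\tfrac12 .
\]
With $x_0=0$ they satisfy \eqref{hyp} for $B=K=1$, and the bound on $f''$ holds on the whole line.

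The lower bound also covers many rules that are not polynomials. Let $2\le R_3\le R_4\le\cdots$. We call a process \emph{$(R_n)$-regular on $\mathcal F_\eta$} if the following holds for every $f\in\mathcal F_\eta$ and $n\ge3$. As a function of $v_3,\ldots,v_{n-1}$, the rule $\Phi_n$ extends holomorphically to the polydisc of radius $1/R_n$ about the values produced by $f$, and there it differs from $z_n$ by at most $1$.

\begin{theorem}\label{exact}
Let $\sigma$ be a schedule of length $N$.
\begin{itemize}
\item[$1^\circ$] The largest Kantorovich order of a division-free process with schedule $\sigma$ is $\omega(\sigma)$. Moreover, $\omega(\sigma)\le2\lambda^{N-1}$.
\item[$2^\circ$] For every process with schedule $\sigma$ that is $(R_n)$-regular on $\mathcal F_\eta$, there is $f\in\mathcal F_\eta$ with
\begin{equation}\label{lower}
\log\frac1{|z_{N+1}-x^*|}\le\omega(\sigma)\log\frac1\eta+CN^2\sum_{n=3}^{N+1}\lambda^{N+1-n}\log R_n ,
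\end{equation}
where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

For example, $\omega((\F\D)^n)=2^n$, so \eqref{ulm} is optimal for its own schedule. Part $2^\circ$ also gives a barrier when $\eta$ is fixed and $N$ grows.

\begin{corollary}\label{fixed}
Fix $\eta\in(0,1]$. Suppose that a division-free process computes $z_n$ by a fixed sequence of at most $W_n$ additions, subtractions and multiplications. Suppose that on $\mathcal F_\eta$ all the numbers involved have modulus at most $M_n$, where $W_n\ge1$ and $M_n\ge2$ are nondecreasing. If $W_n\log M_n=O(\lambda^n)$, then
\[
\sup_{f\in\mathcal F_\eta}|z_{N+1}-x^*|\ge\exp\bigl(-O(N^3\lambda^N)\bigr).
\]
\end{corollary}

\begin{proof}
One operation magnifies complex perturbations of size at most $1$ by at most $2M_n+1$. So \eqref{lower} applies with $R_n=(2M_n+1)^{W_n}$.
\end{proof}

\subsubsection{Sketch of the Proof}

We construct $f$ one block at a time. At the start of a block, $f(t)=k(t-c)$ near its root $c$. The earlier data still allow us to replace it there by $(k+s)(t-c)+a$, with $a$ of size $\eta^p$ and $s$ of size $\eta^d$. The root becomes $c-a/(k+s)$, which contains every term $as^j$.

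A regular process gains essentially only one more power of $s$ from each value of $f$. Hence, for a suitable $(a,s)$, the $j$-th node of the block has error at least of order $\eta^{p+(j-1)d}$, for all $j$ at once. These distances leave room for the next perturbation, whose exponents are $A_m(p,d)^T$.

\subsection{An Optimal Process for Operator Equations}

Starting from $x_0$ and $U_0=[P'(x_0)]^{-1}$, put
\begin{equation}\label{new}
\begin{aligned}
y_n&=x_n-U_nP(x_n),& w_n&=y_n-U_nP(y_n),\\
V_n&=[2I-U_nP'(w_n)]U_n,\qquad& U_{n+1}&=[2I-V_nP'(w_n)]V_n,\\
x_{n+1}&=y_n-U_{n+1}P(y_n).
\end{aligned}
\end{equation}
A step uses two values of $P$ and one of $P'$. The value $P(w_n)$ is not needed.

\begin{theorem}\label{process}
Let \eqref{hyp} hold with $h\le0.48$. Then all points of \eqref{new} lie in the ball of \eqref{hyp}, the sequence $x_n$ converges to a root $x^*$, and
\[
\norm{x_n-x^*}\le2\left(\frac h{0.48}\right)^{p_n-1}B\eta,\qquad
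p_n=\frac{(2+\sqrt2)^{n+1}-(2-\sqrt2)^{n+1}}{2\sqrt2}.
\]
\end{theorem}

For $n\ge1$ the point $x_n$ costs $3n+1$ evaluations. Theorems~\ref{exact} and \ref{process} therefore give the following.

\begin{corollary}
With respect to the Kantorovich order, the largest efficiency index of a division-free process is exactly $(2+\sqrt2)^{1/3}$.
\end{corollary}

\section{Numerical Results}\label{num}

The first table compares the orders guaranteed after $N$ evaluations with the bound for all division-free processes.
\begin{center}
\begin{tabular}{|l|r|r|r|r|r|}\hline
$N$&4&10&16&22&28\\\hline
Process \eqref{ulm}&4&32&256&2048&16384\\
Process \eqref{new}&4&48&560&6528&76096\\
Upper bound $\lfloor2\lambda^{N-1}\rfloor$&6&79&927&10815&126079\\\hline
\end{tabular}
\end{center}

As an example, take $f(x)=1-x+0.1x^2$ and $x_0=0$. Here $B=\eta=1$, $h=0.2$ and $x^*=5-\sqrt{15}$. The rounded errors are as follows.
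\begin{center}
\begin{tabular}{|c|c|c|}\hline
$N$&Process \eqref{ulm}&Process \eqref{new}\\\hline
4&$7.0\cdot10^{-3}$&$8.9\cdot10^{-4}$\\
10&$5.7\cdot10^{-18}$&$1.6\cdot10^{-39}$\\\hline
\end{tabular}
\end{center}

\section{Summary}\label{sum}

\begin{enumerate}
\item The index $2$ of nonstationary processes depends on their divisions. No division-free process \eqref{model} reaches it.
\item Under \eqref{hyp}, the best division-free index is $(2+\sqrt2)^{1/3}$. A stationary process attains it in every Banach space. Unbounded memory and nonstationary rules do not raise it, even for a single equation.
\item We have not determined the best division-free index for the smooth order. It is at most $127^{1/7}$, and we have not tried to optimize this constant. It is at least $4^{1/3}$: the denominators of Jarratt's method are constant multiples of $f'(x_0)(1+O(x_0-x^*))$, so truncated geometric series can replace its divisions.
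\end{enumerate}

\section{Appendix}

\subsection{Proof of Theorem \ref{smooth}}

\paragraph{A generic equation.}
Consider polynomials $f$ of degree at most $2N$. Near the smooth hypersurface $f(x_0)=0$, $f'(x_0)\ne0$, the error $z_{N+1}-x^*$ is an analytic function of $x_0$ and the coefficients of $f$. If it is $O(|x_0-x^*|^p)$ for every $f$, then it is locally divisible by $f(x_0)^{\lceil p\rceil}$. So it suffices to bound its order in $\eta$ for
\[
x_0=0,\qquad f(t)=-\eta+t+\sum_{k=2}^{2N}a_kt^k ,
\]
where $\eta$ and $a=(a_2,\ldots,a_{2N})$ are indeterminates. The nodes, the values $v_n$ and the root $x^*=\eta+\cdots$ belong to $\RR[a][[\eta]]$.

Let $\KK$ be the field of Puiseux series in $\eta$ over the algebraic closure of $\RR(a)$. It is algebraically closed. Write $\ord$ for the order in $\eta$, and let $\OO=\{u\in\KK:\ord u\ge0\}$. Put
\[
e_n=\ord(z_n-x^*).
\]
We must bound $e_{N+1}$.

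For $2\le n\le N$, call a polynomial $\varphi\in\OO[t]$ of degree at most $2N$ \emph{$n$-invisible} if, for each $i\le n$, we have $\varphi(z_i)=0$ when $\sigma_i=\F$ and $\varphi'(z_i)=0$ when $\sigma_i=\D$. Such a polynomial has the form $\sum_{k\ge2}\varphi_kt^k$. Define
\[
E_0=E_1=1,\qquad E_n=\inf\{\ord\varphi(x^*):\varphi\text{ is $n$-invisible}\}\ \ (n\ge2),\qquad T_n=\sum_{i=0}^{n-1}E_i .
\]

\begin{lemma}\label{info}
If $\zeta\in\KK$ is algebraic over $\mathbb Q(z_1,\ldots,z_{n+1})$, then $\ord(\zeta-x^*)\le E_n$. In particular, $e_{n+1}\le E_n$.
\end{lemma}

\begin{proof}
For $n\le1$ the element $\zeta$ is a constant, and the claim is clear. Let $n\ge2$ and let $\varphi$ be $n$-invisible. Each $\partial/\partial a_k$ extends to the algebraic closure of $\RR(a)$, and then coefficientwise to $\KK$. The derivation $\partial=\sum\varphi_k\,\partial/\partial a_k$ does not decrease $\ord$.

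Induction in \eqref{model} gives $\partial v_i=0$ for $i\le n$ and $\partial z_i=0$ for $i\le n+1$. Hence $\partial\zeta=0$. On the other hand, $\partial x^*=-\varphi(x^*)/f'(x^*)$ and $\ord f'(x^*)=0$. Thus $\ord(\zeta-x^*)\le\ord\partial(\zeta-x^*)=\ord\varphi(x^*)$.
\end{proof}

The next two lemmas follow \cite[Lemma 2.1 and Section 3.3]{Col}.

\begin{lemma}\label{wr}
Suppose that an $m$-dimensional space $V\subset\KK[t]$ contains a nonzero polynomial with at least $m$ roots, counted with multiplicity, in a disc $\{\ord(t-x^*)\ge r\}$, $r\in\mathbb Q$. Then the Wronskian of $V$ has a root in this disc.
\end{lemma}

\begin{proof}
After an affine change of variable the disc is $\OO$. Gaussian elimination with pivots of least order gives an $\OO$-basis of $V\cap\OO[t]$ whose reductions modulo the maximal ideal are linearly independent. Their span contains a polynomial of degree at least $m$. It has a basis with distinct degrees $d_1,\ldots,d_m$, so its Wronskian has degree $\sum d_i-\binom m2>0$. The Wronskian of $V$ thus has a nonconstant reduction, and hence a root in $\OO$.
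\end{proof}

Let $Q_n$ be a nonzero $n$-invisible polynomial of least degree, scaled so that some coefficient has order $0$. Its degree is at most $n$. List the numbers $\max\{0,\ord(\zeta-x^*)\}$, over the roots $\zeta$ of $Q_n$, as $r_{n,1}\ge\cdots\ge r_{n,n}$, padding with zeros if necessary.

\begin{lemma}\label{roots}
We have $r_{n,j}\le E_{n-j}$ for $1\le j\le n$, and
$E_n\le\ord Q_n(x^*)=\sum_jr_{n,j}\le T_n$.
\end{lemma}

\begin{proof}
Among polynomials of degree at most $\deg Q_n$, the $n$ conditions of invisibility define a line. So the first $n-j+1$ conditions define a space of dimension at most $j$ that contains $Q_n$. The roots of its Wronskian are algebraic over $\mathbb Q(z_1,\ldots,z_{n-j+1})$. Lemmas~\ref{wr} and \ref{info} give $r_{n,j}\le E_{n-j}$. The rest follows by factoring $Q_n$.
\end{proof}

In particular, $T_{n+1}=T_n+E_n\le2T_n$ for $n\ge1$. The absence of division enters through the next lemma.

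\begin{lemma}\label{nodiv}
Let $n\ge3$ and $\sigma_n=\F$. Let $\varphi$ be $(n-1)$-invisible, with a simple root $\zeta$ such that $\ord(\zeta-x^*)=r\in(0,\infty)$ and $\ord(\zeta'-x^*)<r$ for all its other roots $\zeta'$. If $e_n\ge r$, then
\[
e_{n+1}\le2\ord\varphi(x^*)-r .
\]
\end{lemma}

\begin{proof}
Put $e=\ord\varphi(x^*)$. Factoring $\varphi$ shows that $\ord\varphi'(x^*)=e-r$ and $\ord\varphi(z_n)\ge e$.

Replace $f$ by $f+\tau\varphi$, that is, substitute $a_k+\tau\varphi_k$ for $a_k$, and expand in $\tau$. Since $z_{n+1}-x^*\in\eta^{e_{n+1}}\RR[a][[\eta]]$, every coefficient in its expansion has order at least $e_{n+1}$.

The values $v_1,\ldots,v_{n-1}$ and the node $z_n$ do not change, and $v_n$ becomes $v_n+\tau\varphi(z_n)$. As $\Phi_{n+1}$ is a real polynomial, the coefficient of $\tau^2$ in $z_{n+1}$ has order at least $2e$. The coefficient of $\tau^2$ in the root is
\[
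\frac{\varphi(x^*)\varphi'(x^*)}{f'(x^*)^2}-\frac{f''(x^*)\varphi(x^*)^2}{2f'(x^*)^3},
\]
which has order $2e-r<2e$. So the difference of the two coefficients has order $2e-r$.
\end{proof}

\paragraph{The general bound.}
We claim that $T_{n+7}\le127\,T_n$ whenever $2\le n\le N-6$. Since $T_2=2$ and $e_{N+1}\le E_N\le T_N$, this proves the first assertion of the theorem.

Suppose that the claim fails for some $n$. Shift all indices by $n$, and measure all orders in units of $T_n$. Then $T_0=1$, $T_7>127$, and $E_k\le T_k\le2^k$ for $0\le k\le6$. The numbers $\varepsilon_k=2^k-E_k$ are nonnegative, and $\sum_{k=0}^6\varepsilon_k<1$.

For $1\le j\le k\le6$, Lemma~\ref{roots} gives $r_{k,j}\ge E_k-(T_k-E_{k-j})$, and $T_k-E_{k-j}\le2^k-2^{k-j}$. Hence
\begin{equation}\label{pattern}
2^{k-j}-1<2^{k-j}-\varepsilon_k\le r_{k,j}\le2^{k-j}.
\end{equation}
It follows that
\begin{equation}\label{simple}
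r_{k,2}\le2^{k-2}<r_{k,1}\qquad(1\le k\le6).
\end{equation}
For $k\ge2$ this is immediate. For $k=1$, we have $r_{1,2}\le E_{-1}\le T_0/2$. Also $E_2\le T_2$ gives $\varepsilon_2\ge\varepsilon_1$, so $\varepsilon_1<1/2$ and $r_{1,1}>1/2$.

If $\sigma_k=\D$ and $1\le k\le6$, then $e_k\le2^{k-2}$. Indeed, write $Q_k=(t-\zeta_1)G$, where $\zeta_1$ is the root nearest to $x^*$. If $e_k>2^{k-2}$, then \eqref{simple} gives $G(z_k)\ne0$ and
\[
Q_k'(z_k)=G(z_k)\Bigl(1+\sum_{j\ge2}\frac{z_k-\zeta_1}{z_k-\zeta_j}\Bigr)\ne0,
\]
because every fraction has positive order. This contradicts invisibility.

Let $\nu_i=1$ if $\sigma_i=\F$ and $\nu_i=2$ if $\sigma_i=\D$. We now have $\nu_ke_k\le2^{k-1}$ for $1\le k\le6$. By Lemma~\ref{info}, $\sum_{i\le0}\nu_ie_i\le2T_0=2$. The polynomial $\pi_k=\prod_{i\le k}(t-z_i)^{\nu_i}$ is $k$-invisible, so
\[
63<E_6\le2+\sum_{k=1}^6\nu_ke_k .
\]
Therefore
\begin{equation}\label{nodes}
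2^{k-1}-2<\nu_ke_k\le2^{k-1}\qquad(1\le k\le6).
\end{equation}
At least one of the following cases occurs, and each is impossible.

\emph{Case 1: $\sigma_3\sigma_4=\D\D$.} Here $e_4>3$, while $e_i\le2$ for all $i\le3$. So $b=\pi_3'(z_4)/\pi_3(z_4)$ has order at least $-2$. Put $g=1/b$ if $\ord b<0$, and $g=1$ otherwise. The polynomial $g\,\pi_3(t)\,(1-b(t-z_4))$ is $4$-invisible. Its value at $x^*$ has order at most $2+(2+1+2+4)=11$. This contradicts $E_4>15$.

\emph{Case 2: $\sigma_i\sigma_{i+1}=\F\D$ for some $i\in\{3,4\}$.} By \eqref{nodes}, both $e_i$ and $e_{i+1}$ lie in $(2^{i-2},2^{i-1}]$. Let $j\in\{1,2\}$. By \eqref{pattern}, exactly $j$ roots $\zeta$ of $Q_{i+j}$ have $\ord(\zeta-x^*)$ above this interval, and exactly one has it inside. That root is $z_i$, and it is simple. Since $Q_{i+j}'(z_{i+1})=0$, the node $z_{i+1}$ is not a root, and
\[
0=\sum_{\zeta}\frac{z_{i+1}-x^*}{z_{i+1}-\zeta}
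=j+\frac{z_{i+1}-x^*}{z_{i+1}-z_i}+(\text{terms of positive order}).
\]
This cannot hold for both $j=1$ and $j=2$.

\emph{Case 3: $\sigma_i\sigma_{i+1}=\F\F$ for some $i\in\{3,4\}$.} Here $e_i>2^{i-2}\ge r_{i-1,1}$. By \eqref{simple}, Lemma~\ref{nodiv} applies to $Q_{i-1}$ and gives
\[
e_{i+1}\le\sum_{j\ge1}r_{i-1,j}+\sum_{j\ge2}r_{i-1,j}\le T_{i-1}+T_{i-2}\le3\cdot2^{i-2}\le2^i-2 .
\]
This contradicts \eqref{nodes}, and the claim is proved.

\paragraph{Derivatives at earlier nodes.}
Return to the original indices and units, and assume the hypothesis of the second assertion. Then $\prod_{i\le n}(t-z_i)$ is $n$-invisible. With $S_n=e_1+\cdots+e_n$, we get $e_{n+1}\le S_n$ for all $n\ge1$. Let $4\le n\le N$.

If $e_{n-1}\le\max_{i\le n-2}e_i$, then $e_{n-1}\le S_{n-3}$, so $S_{n+1}\le4S_{n-1}\le4(S_{n-2}+S_{n-3})$. If $e_n\le e_{n-1}$, then $e_{n+1}\le S_{n-1}+e_n\le S_{n-1}+S_{n-2}$. In the remaining case $e_n>e_{n-1}>\max_{i\le n-2}e_i$. Then $z_n$ is a new node, so $\sigma_n=\F$, and Lemma~\ref{nodiv} applied to $\prod_{i<n}(t-z_i)$ gives $e_{n+1}\le2S_{n-1}-e_{n-1}=S_{n-1}+S_{n-2}$. In all cases
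\[
S_{n+1}\le\max\{S_n+S_{n-1}+S_{n-2},\ 4(S_{n-2}+S_{n-3})\}.
\]
We have $4(\Lambda+1)<11.4<\Lambda^4$, and $S_n\le2^{n-1}\le\Lambda^n$ for $n\le4$. Induction gives $e_{N+1}\le S_N\le\Lambda^N$. \qed

\subsection{Proof of Theorem \ref{exact}}

\begin{lemma}\label{growth}
Let $0<d\le p$ and $(p',d')^T=A_{m_k}\cdots A_{m_1}(p,d)^T$. Then $d'\le\lambda^Lp$, where $L=\sum(m_i+1)$.
\end{lemma}

\begin{proof}
Each $A_m$ preserves the inequalities $0<d\le p$. Put $H(p,d)=p+\sqrt2\max\{d,2p/3\}$, so that $(1+\sqrt2)d\le H\le(1+\sqrt2)p$. It suffices to show that $A_m$ multiplies $H$ by at most $\lambda^{m+1}$. By homogeneity and monotonicity we may assume $p=1$ and $2/3\le d\le1$. Then $H=1+\sqrt2d$ and $1+\sqrt2<1.25H$. Note that $\lambda>1.5$, and denote the new value by $H'$.

For $m=0$, $H'=1+\sqrt2<\lambda H$. For $m=1$, $H'=H+1+\sqrt2<2.25H<\lambda^2H$. For $m=2$, $H'=2+2d+\sqrt2(1+2d)=\lambda^3H$. For $m\ge3$ we have $\sqrt2(1+md)\le2+2(m-1)d$, and hence
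\[
\frac{H'}H\le\frac{4(1+(m-1)d)}{1+\sqrt2d}\le\frac{4m}{1+\sqrt2}<\frac{5m}3<1.5^{m+1}.\qedhere
\]
\end{proof}

With $(p,d)=(2,1)$ and $L=N-1$, the lemma gives $\omega(\sigma)\le2\lambda^{N-1}$. We next prove part $2^\circ$.

\paragraph{Preliminaries.}
Write $[f]=\max\{\sup|f'-1|,\sup|f''|\}$. Fix $\chi\in C^\infty(\RR)$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Below, $C_0\ge1$ is a sufficiently large constant depending only on $\chi$.

Suppose that $f$ is affine on the $r$-neighbourhood of each point of a finite set $Z$, where $r\le1$, and let $z$ be another point. We can \emph{flatten $f$ at $z$}: there is $\tilde f$ that equals $f$ within $r/8$ of $Z$, is affine within $r/8$ of $z$, and satisfies $[\tilde f]\le C_0[f]$. If $\operatorname{dist}(z,Z)\le r/2$, take $\tilde f=f$. Otherwise take
\[
\tilde f(t)=f(t)-\chi\bigl(8(t-z)/r\bigr)\bigl(f(t)-f(z)-f'(z)(t-z)\bigr),
\]
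and apply Taylor's formula.

Regard the output as a $\D$-node. Put $b_n=\frac12(2C_0)^{n-N-1}$. At the end of each block, say at index $n$, we shall have a function $f\in\mathcal F_\eta$ with $[f]\le b_n$ and root $c$, and numbers $0<\alpha\le\delta\le\sqrt\alpha\le1$, such that:
\begin{itemize}
\item[(i)] the $\F$-nodes among $z_1,\ldots,z_n$ are at distance at least $\sqrt\alpha$ from $c$;
\item[(ii)] all of $z_1,\ldots,z_n$ are at distance at least $\delta$ from $c$;
\item[(iii)] $f$ is affine on the $\delta$-neighbourhood of each of $c,z_1,\ldots,z_n$.
\end{itemize}
For $n=2$ take $f(t)=t-\eta$, $\alpha=\eta^2$ and $\delta=\eta$.

Let the next block be $\F^m\D$. Put $R=R_{n+m+1}$ and $\rho=(3R)^{-N-1}$. We write $X\gtrsim Y$ if $X\ge R^{-CN}Y$ for an absolute constant $C$.

\paragraph{Step 1: a family with the same past.}
Run the process through the block, flattening $f$ at each node as soon as that node is determined. Each time, $Z$ consists of $c$ and all earlier nodes, so the root and the earlier data are preserved. We obtain a function, again called $f$, with $[f]\le b_{n+m+1}/2$, and block nodes $u_1,\ldots,u_{m+1}$. This function is affine within $r=8^{-m-1}\delta$ of $c$ and of every node.

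Call $\ell>0$ \emph{free} if no node has its distance from $c$ in $[\ell/2,4\ell)$. There are at most $N+1$ nodes, so one of $\ell,\ell/8,\ldots,\ell/8^{N+1}$ is always free. Choose free radii with
\[
r_1\le\sqrt\alpha,\quad r_1\gtrsim\sqrt\alpha,\qquad
r_2\le\min\{r,\,r_1,\,4^{-N-3}\rho^2\},\quad r_2\gtrsim\delta .
\]
The function $\chi_i(t)=\chi((t-c)/r_i)$ is identically $0$ or identically $1$ within $r_i/2$ of each node. Define
\[
f_{a,s}(t)=f(t)+a\chi_1(t)+s(t-c)\chi_2(t),\qquad 0\le a\le a_0,\quad0\le s\le s_0,
\]
where
\[
a_0=\frac{b_0\rho}{4C_0}\min\{r_1^2,r_2\}\gtrsim\alpha,\qquad
s_0=\frac{b_0\rho}{4C_0}\,r_2\gtrsim\delta .
\]
Then $[f_{a,s}]\le[f]+C_0(a/r_1^2+s/r_2)\le b_{n+m+1}$.

By (ii), $\chi_2$ vanishes near $z_1,\ldots,z_n$. Near each of these nodes $\chi_1$ is constant, and by (i) it vanishes near the $\F$-nodes among them. So every $f_{a,s}$ lies in $\mathcal F_\eta$ and produces the same values $v_1,\ldots,v_n$. With $k=f'(c)$, its root is
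\begin{equation}\label{root}
x^*(a,s)=c-\frac a{k+s},\qquad |x^*(a,s)-c|\le2a_0\le r_2/4 .
\end{equation}

\paragraph{Step 2: the response of the process.}
Let $\Psi_j(Y_1,\ldots,Y_{j-1})$ be the change in the $j$-th node of the block when the preceding values of the block change by $Y_1,\ldots,Y_{j-1}$. Thus $\Psi_1=0$. Regularity and Schwarz's lemma give $|\Psi_j|\le R\max_i|Y_i|$ when all $|Y_i|<1/R$. For complex $a,b,s$ define recursively
\[
Z_j=\Psi_j(Y_1,\ldots,Y_{j-1}),\qquad
Y_j=f'(u_j)Z_j+a\chi_1(u_j)+\chi_2(u_j)\Bigl(sZ_j+b\,\frac{u_j-c}{r_2}\Bigr).
\]
For $|a|,|b|\le\rho$ and $|s|\le1$ we have $|Y_j|\le\frac52|Z_j|+|a|+|b|$. Since $j\le m+1\le N-1$, induction gives
\[
|Y_j|,\ |Z_j|\le(3R)^{j-1}(|a|+|b|)<1/R .
\]
So $Z_j(a,b,s)$ is defined, holomorphic and bounded by $1$ on this polydisc.

For real $(a,s)\in[0,a_0]\times[0,s_0]$ and $b=r_2s$, the same estimate gives $|Z_j|\le r_2/4$. The function $f_{a,s}$ is affine within $r_2/2$ of $u_j$, so $Y_j=f_{a,s}(u_j+Z_j)-f(u_j)$. Hence the nodes that the process chooses for $f_{a,s}$ are exactly
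\[
u_j(a,s)=u_j+Z_j(a,r_2s,s).
\]

At $a=b=0$ all $Y_j$ and $Z_j$ vanish. There $\partial_aZ_j$ is a linear combination of the $\partial_aY_i$, $i<j$, with coefficients independent of $s$, and
\[
\partial_aY_i=\bigl(f'(u_i)+s\chi_2(u_i)\bigr)\partial_aZ_i+\chi_1(u_i).
\]
So $\partial_aZ_j(0,0,s)$ is a polynomial in $s$ of degree at most $j-2$, and is zero for $j=1$.

By Cauchy's estimate, $|\partial_aZ_j|\le2/\rho$ for $|a|,|b|\le\rho/2$ and $|s|\le1$. Schwarz's lemma then gives
\[
|\partial_aZ_j(a,r_2s,s)-\partial_aZ_j(0,0,s)|\le8r_2/\rho^2\le8\cdot4^{-N-3}
\qquad(|a|\le r_2,\ |s|\le1).
\]
Differentiate $j-1$ times in $s$, which removes the polynomial, and use Cauchy's estimate on a circle of radius $1/2$. On the real rectangle we obtain
\[
\frac{|\partial_a\partial_s^{j-1}u_j(a,s)|}{(j-1)!}\le2^{j-2N-4}\le2^{-j-1}.
\]
By \eqref{root}, the corresponding quantity for $x^*(a,s)$ is $(k+s)^{-j}\ge2^{-j}$. Therefore the error $G_j=u_j(a,s)-x^*(a,s)$ satisfies
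\begin{equation}\label{mixed}
\frac{|\partial_a\partial_s^{j-1}G_j|}{(j-1)!}\ge2^{-j-1}\qquad(1\le j\le m+1)
\end{equation}
throughout the rectangle.

\paragraph{Step 3: one choice for all nodes.}
Take a grid in the rectangle with $m+2$ values of $a$ at spacing $\Delta_a=a_0/(m+2)$, and $(m+2)^4$ values of $s$ at spacing $\Delta_s=s_0/(m+2)^4$. We claim that some grid point satisfies
\begin{equation}\label{good}
|G_j|\ge\frac{2^{-j-2}}j\,\Delta_a\Delta_s^{j-1}\qquad\text{for all }j\le m+1 .
\end{equation}
Otherwise, colour each grid point by an index $j$ for which \eqref{good} fails. For each $s$, two values of $a$ share a colour. There are at most $(m+2)^3$ choices of this pair and colour, so one choice occurs for at least $m+2$ values of $s$. We thus find a $2\times j$ subgrid of colour $j$.

The divided difference of $G_j$ on this subgrid is a sum of $2j$ terms, and has modulus less than $2^{-j-1}$. But it is an average of $\partial_a\partial_s^{j-1}G_j/(j-1)!$, which is real and continuous and satisfies \eqref{mixed}. This is a contradiction.

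Replace $f$ by $f_{a,s}$ for a grid point satisfying \eqref{good}. Then $|G_j|\ge R^{-C'N^2}\alpha\delta^{j-1}$ for an absolute constant $C'$. By \eqref{root}, the distances in (i) and (ii) have decreased by at most a factor $2$. The new function is affine within $r_2/4\gtrsim\delta$ of its root and of each node. So (i)--(iii) hold at the end of the block with
\[
(\alpha',\delta')=\Theta\,(\alpha^2\delta^{2m-2},\ \alpha\delta^m)\ \ \text{if }m\ge1,\qquad
(\alpha',\delta')=\Theta\,(\alpha,\alpha)\ \ \text{if }m=0,
\]
where $\Theta=R^{-CN^2}$ and $C$ is a large absolute constant. The inequalities $\alpha'\le\delta'\le\sqrt{\alpha'}\le1$ follow from $\alpha\le\delta\le1$. Taking logarithms,
\[
\binom{\log1/\alpha'}{\log1/\delta'}=A_m\binom{\log1/\alpha}{\log1/\delta}+CN^2\log R\,\binom11 .
\]
We start from $(2,1)^T\log(1/\eta)$, and after the last block $|z_{N+1}-x^*|\ge\delta$. Apply Lemma~\ref{growth} to each of the added vectors. This gives \eqref{lower} and proves $2^\circ$.

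\paragraph{Proof of $1^\circ$.}
On $\mathcal F_\eta$ we have $|f(t)|\le1+\frac32|t|$. So the nodes and values of a division-free process are bounded independently of $f$ and $\eta$. The process is therefore regular with constants $R_n$ independent of $\eta$, and \eqref{lower} shows that its Kantorovich order is at most $\omega(\sigma)$.

To attain this order, store the latest $\F$-node $x$, the latest $\D$-node $w$ and a number $U$. Initially $x=w=x_0$ and $U=U_0$. Always take $x-Uf(x)$ as the next node. After each new derivative, apply the update $U\leftarrow(2-Uf'(w))U$ exactly $N+1$ times. This process is division-free.

Suppose that $U=O(1)$, $x-x^*=O(\eta^q)$, $w-x^*=O(\eta^d)$ and $1-Uf'(w)=O(\eta^d)$. Initially this holds with $q=d=1$. Then
\[
x-Uf(x)-x^*=\Bigl(1-U\int_0^1f'\bigl(x^*+\theta(x-x^*)\bigr)\,d\theta\Bigr)(x-x^*)=O\bigl(\eta^{q+\min\{q,d\}}\bigr).
\]
Since $|x^*-x_0|\le\eta+O(\eta^2)$, the new node lies in the interval of \eqref{hyp} for small $\eta$. At a new $\D$-node, the residual $1-Uf'(w)$ is $O(\eta)$ and each update squares it. No exponent exceeds $2^N$, so the assumptions are restored.

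Thus the letter $\F$ replaces $q$, and the letter $\D$ replaces $d$, by $q+\min\{q,d\}$. At the start of a block, $q\le d\le2q$. With $p=2q$, the nodes of a block $\F^m\D$ have exponents $p,p+d,\ldots,p+md$, and $(p,d)^T$ becomes $A_m(p,d)^T$. The output therefore has exponent $\omega(\sigma)$. \qed

\subsection{Proof of Theorem \ref{process}}

Replacing $P(x)$ by $\eta^{-1}P(x_0+B\eta x)$, we may assume that $x_0=0$, $B=\eta=1$ and $K=h$. Start from $u_0=1$, $\alpha_0=h$, $\beta_0=\gamma_0=0$, and define
\begin{gather*}
\kappa_n=\alpha_n\bigl(\tfrac12\alpha_n+\beta_n+\gamma_n\bigr),\qquad
r_n=\alpha_n+\beta_n+\gamma_n+\kappa_n,\qquad \mu_n=r_n+r_n^2+r_n^3,\\
u_{n+1}=(1+\mu_n)u_n,\qquad \beta_{n+1}=(1+\mu_n)\mu_n\kappa_n,\qquad\gamma_{n+1}=r_n^4,\\
\alpha_{n+1}=(1+\mu_n)^2\bigl(r_n^4\kappa_n+\tfrac12(1+\mu_n^2)\kappa_n^2\bigr),\qquad
\ell_n=\frac{\alpha_n+(1+\mu_n)\kappa_n}{hu_n}.
\end{gather*}

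\paragraph{The numerical sequences.}
By induction, $u_n$, $\alpha_n/(hu_n^2)$, $\beta_n/(hu_n)$, $\gamma_n$ and $\ell_n$ are polynomials in $h$ with nonnegative coefficients.

Let $(p_0,d_0)=(1,1)$ and $(p_{n+1},d_{n+1})=(2p_n+2d_n,\ p_n+2d_n)$. These are the numbers $p_n$ of the theorem, and $d_n\le p_n\le2d_n$. A second induction shows that $h^{p_n}$ divides $\alpha_n$, that $h^{d_n}$ divides $\beta_n,\gamma_n,r_n,\mu_n$, and that $h^{p_n+d_n}$ divides $\kappa_n$. Hence
\begin{equation}\label{scale}
\ell_n(h)\le(h/0.48)^{p_n-1}\,\ell_n(0.48)\qquad(0<h\le0.48).
\end{equation}

At $h=0.48$ the recursion, rounded upwards at each entry, gives these upper bounds.
\begin{center}
\begin{tabular}{|c|l|l|l|l|l|l|}\hline
$n$&$\alpha_n$&$\beta_n$&$\gamma_n$&$\kappa_n$&$r_n$&$\mu_n$\\\hline
0&0.48&0&0&0.1152&0.5952&1.1604\\
1&0.141&0.289&0.126&0.0685&0.625&1.26\\
2&0.085&0.196&0.153&0.0333&0.468&0.79\\
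3&0.009&0.048&0.048&0.001&0.106&0.12\\\hline
\end{tabular}
\end{center}
Put $s_n=\alpha_n+\beta_n+\gamma_n$. If $s_n\le0.11$, then $\kappa_n\le s_n^2/2$, $r_n\le1.06s_n$ and $\mu_n\le1.2s_n$. It follows that $s_{n+1}\le(0.02+0.68+0.14)s_n^3\le s_n^3$. This applies to all $n\ge3$. Also $\mu_0>1.16$, so $hu_n>1.036$ for $n\ge1$. Therefore
\begin{equation}\label{total}
\sum_{n\ge0}\ell_n(0.48)\le1.519+0.286+0.140+0.010+0.002<2 .
\end{equation}

\paragraph{The induction.}
Put $w_{-1}=x_0$. We show that $\norm{x_n}\le\sum_{k<n}\ell_k$ and
\[
\norm{U_n}\le u_n,\quad \norm{P(x_n)}\le\frac{\alpha_n}{hu_n^2},\quad
\norm{x_n-w_{n-1}}\le\frac{\beta_n}{hu_n},\quad \norm{I-P'(w_{n-1})U_n}\le\gamma_n .
\]
This is true for $n=0$. Assume it for $n$. The three displacements estimated below add up to at most $\ell_n$. By \eqref{scale} and \eqref{total}, each new point lies in the ball of \eqref{hyp} before $P$ or $P'$ is evaluated there.

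First, $\norm{y_n-x_n}\le\alpha_n/(hu_n)$, and
\[
P(y_n)=\bigl(I-P'(w_{n-1})U_n\bigr)P(x_n)+\int_0^1\bigl(P'(x_n+\theta(y_n-x_n))-P'(w_{n-1})\bigr)(y_n-x_n)\,d\theta .
\]
Hence $\norm{P(y_n)}\le\kappa_n/(hu_n^2)$ and $\norm{w_n-y_n}\le\kappa_n/(hu_n)$.

Next, the operator $E=I-P'(w_n)U_n$ has norm at most $\gamma_n+hu_n\norm{w_n-w_{n-1}}\le r_n$. From \eqref{new},
\[
U_{n+1}=U_n(I+E+E^2+E^3),\qquad I-P'(w_n)U_{n+1}=E^4 .
\]
This gives the first and fourth bounds for $n+1$. It also gives $\norm{x_{n+1}-w_n}\le\mu_n\kappa_n/(hu_n)$, which is the third.

Finally, $P(y_n)+P'(w_n)(x_{n+1}-y_n)=E^4P(y_n)$. Expanding both $P(x_{n+1})$ and $P(y_n)$ about $w_n$, we obtain
\[
\norm{P(x_{n+1})}\le\norm{E^4P(y_n)}+\frac h2\bigl(\norm{y_n-w_n}^2+\norm{x_{n+1}-w_n}^2\bigr)\le\frac{\alpha_{n+1}}{hu_{n+1}^2}.
\]
This completes the induction.

Since $\norm{x_{n+1}-x_n}\le\ell_n$, the sequence $x_n$ converges. Its limit is a root, because $\alpha_n\to0$. Summing \eqref{scale} over the indices from $n$ onwards and using \eqref{total} gives the error estimate. \qed

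\end{document}
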